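# Tucker Tensor Train Ranks at High Derivative Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tensor train stores a $k$th derivative tensor at a cost linear in $k$ only if its ranks do not grow with $k$. For maps with infinitely many parameters, the existing guarantee requires ranks exponential in $k$, and we show that analyticity alone cannot prevent such growth. We then prove that the structure of a state equation does prevent it.

Assume that the Gaussian expansion of the parameter converges at an algebraic rate $\alpha$, that the Taylor series has a finite radius of convergence $\rho$, and that the singularities met at this radius are algebraic. For every $a<\alpha$, Tucker and tensor train ranks $\mathrm{poly}(k)\,\epsilon^{-1/a}$ then give Hilbert–Schmidt error $\epsilon\,k!\rho^{-k}$ at every order, and relative error $\epsilon$ on a set of orders with bounded gaps. The assumption on singularities holds for linear Fredholm state equations with affine outputs, and for nonlinear ones whose solution branch is relatively compact with isolated limit solutions. If the nearest singularities are finitely many nondegenerate poles or folds, the factor $\mathrm{poly}(k)$ disappears. We verify all hypotheses of the polynomial bound for a lognormal Poisson problem. The results are representational, and the constants depend on the map.

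## 1 Introduction

Inverse problems and design under uncertainty call an expensive simulator many times near a nominal parameter. A Taylor polynomial is a natural replacement, provided its derivative tensors can be stored. Alger, Chen and Ghattas (2020) compressed these tensors as tensor trains. Alger, Christierson, Chen and Ghattas (2026) developed this into the Tucker tensor train Taylor series (T4S), in which each derivative tensor is fit from directionally symmetric probes.

With ranks $r$, the cores of the $k$th tensor hold $O(kr^3)$ numbers. Whether high orders are tractable therefore depends on how $r$ must grow with $k$. For $f(x)=q(\theta_0+Cx)$, Alger et al. (2026, Section 7) bound the error in the induced norm by
$$2(2k-1)\,\|D^kq(\theta_0)\|\,\|C\|_{\rm HS}^k\sum_{j\le k}\epsilon_j ,$$
where $\epsilon_j$ is the relative spectral tail of $C^{\otimes j}$ beyond rank $r_j$. Even $\epsilon_k\le\frac12$ requires $r_k\ge\frac34(\|C\|_{\rm HS}/\|C\|)^{2k}$. Their experiments are much more favorable, and they ask for bounds that use further structure of the derivatives.

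This paper obtains such bounds from the state equation. High derivatives are governed by the complex singularities nearest the expansion point. For a Fredholm equation, these lie locally in the zero set of one holomorphic function. We show that, as a consequence, only boundedly many directions are difficult at any point of the ball of convergence, however close the point is to the boundary. The difficult directions vary with the point, but they can be peeled off one at a time, each at a cost polynomial in $k$.

The closest earlier result on rank versus Taylor order that we know is by Bachmayr and Cohen (2017). For affine diffusion with $d$ parameters, they improve the dimension count $(k+1)^d$ for the rank separating space from parameters, reaching $8k+5$ for a $2\times2$ checkerboard. Sparse Taylor approximation (Cohen, DeVore and Schwab, 2011; Bachmayr, Cohen and Migliorati, 2017) allows infinitely many parameters, but its estimates use a fixed margin of holomorphy. Relative to the $k$th term, that margin costs a factor exponential in $k$. We use its weighted summability argument for the easy directions. Nair and Ferrie (2026) also combine Taylor polynomials with tensor trains, and take the compression error as an input.

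The role of nearest singularities is classical in coefficient asymptotics (Flajolet and Sedgewick, 2009; Pemantle and Wilson, 2002) and in large-order perturbation theory (Lipatov, 1977). Our proof also borrows boundary rescaling from Pinchuk (1991), induction on the order of vanishing from resolution of singularities (Hironaka, 1964), and the use of coefficient ideals for uniform estimates from Françoise and Yomdin (1997).

### 1.1 Contributions

The upper bounds below assume algebraic covariance decay and a finite radius of convergence.

**Polynomial rank growth.** For maps with algebraic singularities, rank $r$ gives error $Kk^Dr^{-a}\,k!\rho^{-k}$. Up to powers of $k$, the scale $k!\rho^{-k}$ is the norm of the tensor on a set of orders with bounded gaps (Theorem 10). The singularities may be multiple, branched or non-isolated.

**Ranks independent of the order.** For finitely many nondegenerate poles or folds, the relative error is $Kr^{-a}$ on such a set of orders (Theorem 12). Storage at fixed relative accuracy is then linear in $k$.

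**Lower bounds.** There are analytic maps that need rank $2^{k-1}$, and rational maps that need any prescribed power of $k$ (Proposition 13).

**State equations.** We give conditions on the state equation that imply algebraic singularities (Proposition 1). We verify every hypothesis of Theorem 10 for the first Poisson example of Alger et al. (2026), before discretization (Corollary 14).

## 2 Problem setting

> **Rank growth problem.** Given an implicitly defined map $f$ and a tolerance $\epsilon$, determine how the Tucker and tensor train ranks needed to approximate $D^kf(0)$ to relative accuracy $\epsilon$ depend on $k$.

### 2.1 Setting

Let $X$ and $Y$ be separable real Hilbert spaces, with $X$ infinite-dimensional. Let $E$ be a Banach space of parameters and $C:X\to E$ a bounded operator. We shift the expansion point to zero and consider
$$f(x)=q(Cx),\qquad q(\theta)=Q(\theta,u(\theta)),\qquad R(\theta,u(\theta))=0 ,$$
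where $R$ and $Q$ are analytic and $\partial_uR(0,u(0))$ is invertible. Allowing a Banach space $E$ lets us measure material coefficients in the supremum norm.

All spaces are complexified without change of notation. We write $|\cdot|$ for Hilbert norms, $\|\cdot\|$ for the norm of $E$, and $\Pi_V$ for the orthogonal projector onto $V$. Inner products are linear in the first argument. The Taylor terms and the radius of convergence are
$$P_k(x)=\frac1{k!}D^kf(0)x^k,\qquad \frac1\rho=\limsup_{k\to\infty}\ \sup_{|x|\le1}|P_k(x)|^{1/k}.$$
We assume throughout that $\rho<\infty$. The map $f$ is holomorphic on the complex ball $B_\rho$. In proofs we rescale $C$ so that $\rho=1$, and write $B=B_1$. The constants $K$ and $c>0$ may change between occurrences, but never depend on $k$, $r$ or $\epsilon$.

Let $Z_0,Z_1,\dots$ be independent standard complex Gaussian variables.

**Assumption A (Covariance decay).** There are $\alpha>0$ and an orthonormal basis $(e_i)$ of $X$ such that, for all $0\le n<n'$,
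$$\Big(\mathbb E\,\Big\|\sum_{n<i\le n'}Z_i\,Ce_i\Big\|^2\Big)^{1/2}\le K(n+1)^{-\alpha}.$$

This makes $C$ compact. If $E=X$ and $C$ is self-adjoint with eigenvalues $i^{-\beta}$, $\beta>\frac12$, then $\alpha=\beta-\frac12$. This is the exponent obtained at fixed order by Alger et al. (2026). We set $X_d=\operatorname{span}(e_1,\dots,e_d)$.

### 2.2 Algebraic singularities

Neighborhoods are measured in the parameter norm:
$$U_\eta(x_*)=\{x\in X:\|C(x-x_*)\|<\eta\}.$$

**Definition (Controlled function).** Let $G$ and $U$ be open convex sets, and let $\Delta\not\equiv0$ be a scalar holomorphic function on $U$. A holomorphic $F:G\cap U\to Y$ is *controlled by $\Delta$ on $U$* if it continues analytically along every path in $U\setminus\{\Delta=0\}$ that starts in $G$, and every continuation satisfies $|F|\le1/|\Delta|$.

**Assumption B (Algebraic singularities).** For each $x_*\in\overline B_\rho$ there are $\eta>0$ and a scalar function $\widehat\Delta$, holomorphic on the $\eta$-ball about $Cx_*$ in $E$, such that $f|_{B_\rho}$ is controlled by $\Delta=\widehat\Delta\circ C$ on $U_\eta(x_*)$. Moreover, the continuations produce only finitely many germs at each point.

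The function $\Delta$ may vanish inside the ball, as discriminants often do.

**Proposition 1 (State equations with algebraic singularities).** *Assumption B holds in each of the following cases.*

1. *$R=A(\theta)u-b(\theta)$, and $Q$ is affine in $u$. All coefficients are holomorphic near $C\overline B_\rho$, and $A(\theta)$ is Fredholm there.*
2. *The state $x\mapsto u(Cx)$ extends holomorphically to $B_\rho$ with relatively compact range. The maps $R$ and $Q$ are holomorphic near the closure of $\{(Cx,u(Cx)):x\in B_\rho\}$. At each point $(\theta_*,u_*)$ of this closure, $\partial_uR$ is Fredholm and $u_*$ is an isolated complex zero of $R(\theta_*,\cdot)$.*

The proof is in Appendix A. One takes for $\Delta$ a determinant in the first case and a discriminant in the second.

## 3 Preliminaries

### 3.1 Polynomials, norms and ranks

We identify a homogeneous polynomial $P=\sum_{|\nu|=k}P_\nu x^\nu$, written in orthonormal coordinates, with its input-symmetric tensor. Then
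$$\|P\|_{\rm HS}^2=\sum_\nu\frac{\nu!}{k!}|P_\nu|^2=\frac1{k!}\sup_n\mathbb E\,|P(Z_1,\dots,Z_n,0,\dots)|^2 .\tag{1}$$
This norm dominates the induced norm.

Let $\operatorname{rk}P$ be the maximum over $j\ge0$ of the dimension spanned by the order-$j$ directional derivatives of the polynomials $\omega\circ P$, $\omega\in Y'$. These dimensions are the ranks of the unfoldings and matricizations of $P$. Hence $P$ is a Tucker tensor train with all ranks at most $\operatorname{rk}P$ (Oseledets, 2011; Alger et al., 2026, Section 3.2).

The quantity $\operatorname{rk}$ is subadditive. Taking the real part of an approximant at most doubles its rank and does not increase its distance to a real tensor, so we may use complex approximants. If $P$ has degree $j$ and does not involve the coordinate $z$, then
$$\|z^lP\|_{\rm HS}=\tbinom{j+l}{j}^{-1/2}\|P\|_{\rm HS},\qquad \operatorname{rk}(z^lP)\le(l+1)\operatorname{rk}P.\tag{2}$$

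### 3.2 Weighted truncation

Given $0<a<\alpha$, fix exponents $\sigma$ and $\alpha'$ with $a<1/\sigma<\alpha'<\alpha$.

**Lemma 2 (Weighted Gaussian bound).** *Under Assumption A, for each $K_0>0$ there is $d$ such that every closed subspace $N\subset X_d^\perp$ has an orthonormal basis $(u_i)$ with*
$$\sup_n\ \mathbb E\exp\Big(K_0\Big\|\sum_{i\le n}2i^{\alpha'}Z_i\,Cu_i\Big\|^2\Big)\le2 .$$

**Proof.** We use two standard facts about centered Gaussian vectors $G$ (Ledoux and Talagrand, 1991, Chapter 3). Expectations of convex functions of $G$ increase with the covariance. Also, $\mathbb E\exp(c\|G\|^2/\mathbb E\|G\|^2)\le2$ for a universal $c$.

Apply Gram–Schmidt to $\Pi_Ne_1,\Pi_Ne_2,\dots$, discarding dependent vectors. Then $u_i\perp X_{\max(d,i-1)}$. By covariance comparison, the block $2^j\le i<2^{j+1}$ of the sum has root mean square norm at most $K2^{j\alpha'}\max(d,2^j)^{-\alpha}$. These bounds sum to $O(d^{\alpha'-\alpha})$, which tends to zero. ∎

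**Lemma 3 (Truncation).** *Let $P$ be homogeneous of degree $k$ in orthonormal coordinates $x_0,x_1,\dots$, where $x_0$ may be absent. Let $\varrho_i>1$ satisfy $\sum_{i\ge1}\varrho_i^{-\sigma}<\infty$, and suppose*
$$\sup_n\mathbb E\,|P(Z_0,\varrho_1Z_1,\dots,\varrho_nZ_n,0,\dots)|^2\le S^2k!.$$
*Then $\|P\|_{\rm HS}\le S$. For $0<\epsilon\le1$ there is $\widetilde P$ with*
$$\|P-\widetilde P\|_{\rm HS}\le S\epsilon,\qquad \operatorname{rk}\widetilde P\le\epsilon^{-\sigma}\prod_{i\ge1}(1-\varrho_i^{-\sigma})^{-1}.$$

**Proof.** Keep the monomials whose exponent $\nu$ in $x_1,x_2,\dots$ belongs to $\Lambda=\{\nu:\varrho^\nu\le1/\epsilon\}$. Both norm bounds follow from (1). The set $\Lambda$ is downward closed, and the degree determines the exponent of $x_0$. Thus $\operatorname{rk}\widetilde P\le|\Lambda|\le\epsilon^{-\sigma}\sum_\nu\varrho^{-\sigma\nu}$. ∎

### 3.3 Two tools from complex analysis

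The first is a form of Hartogs' extension argument.

**Lemma 4 (Extension by discs).** *Let $W$ be an open convex subset of a Hilbert space, let $p_0\in W$, and let $F$ be holomorphic near the disc $\{p_0+\lambda e:|\lambda|\le1\}$. Suppose its germs on the boundary circle continue along all paths in $W+\{\lambda e:|\lambda|=1\}$, with values bounded by $K$. Then its germ at $p_0$ extends to $W$ with the same bound.*

**Proof.** For $|\lambda|=1$, the monodromy theorem extends the germ of $p\mapsto F(p+\lambda e)$ at $p_0$ to $W$. These extensions depend continuously on $\lambda$, by Vitali's theorem on lines through $p_0$. Their average is holomorphic, is bounded by $K$, and equals $F$ near $p_0$. ∎

The second is a vector-valued consequence of the division algorithm of Grauert (1972). We include its proof in Appendix A.

**Lemma 5 (Division).** *Let $\Phi$ be a holomorphic germ at a point of $\mathbb C^n$ with values in a Banach space. Then $\Phi=\sum_ig_iG_i$, where the sum is finite, the $G_i$ are holomorphic germs with values in the same space, and the $g_i$ are scalar holomorphic germs with $|g_i|\le K\|\Phi\|$ pointwise.*

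## 4 Derivative bounds near the sphere of convergence

This section shows that, after boundedly many directions are removed, derivatives of $f$ are controlled by the parameter norm $\|Cw\|$ throughout the ball.

**Definition (Measurement rule).** A *rule of length at most $M$* evaluates at most $M$ bounded linear functionals at a point $x$. Each functional is chosen as an arbitrary function of the values already obtained. We write $N(x)$ for the common kernel of the functionals used at $x$.

**Theorem 6 (Boundedly many difficult directions).** *Let $C$ be compact, let $\rho=1$, and let Assumption B hold. There are $K_0,b\ge0$ and a rule of bounded length such that*
$$\frac1{l!}|\partial_w^lf(x)|\le\frac{K}{(1-|x|^2)^{b}}\left(\frac{K_0\|Cw\|^2}{1-|x|^2}\right)^{l/2}\tag{3}$$
*for all $x\in B$, $w\in N(x)$ and $l\ge0$.*

We prove a local version by induction on the order of vanishing of $\Delta$. Finitely many measurements of $x$ select a nearby center and a scale. After rescaling about this center, $\Delta$ vanishes to lower order. Lemma 5 ensures that the rescaled functions still form an analytic family with finitely many parameters, so the argument can be repeated.

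### 4.1 The local model

Let $H$ be any separable Hilbert space and $C:H\to E$ any compact operator. For $p=(\zeta,y)\in\mathbb C\times H$, set
$$\delta(p)=\operatorname{Re}\zeta-|y|^2,\qquad \mathcal S=\{\delta>0\},\qquad U_\eta(p_*)=\{|\zeta-\zeta_*|+\|C(y-y_*)\|<\eta\}.$$
The domain $\mathcal S$ is convex. On $\overline{\mathcal S}$, a bound on $\zeta$ bounds $y$, so $U_\eta(p_*)\cap\overline{\mathcal S}$ is relatively weakly open.

For $p_0=(\zeta_0,y_0)\in\partial\mathcal S$ and $s>0$, define
$$\mathcal L_{p_0}(\xi,y)=(\zeta_0+\xi+2\langle y,y_0\rangle,\ y_0+y),\qquad \mathcal M_s(\xi,y)=(s^2\xi,sy).$$
Then $\delta\circ\mathcal L_{p_0}=\delta$ and $\delta\circ\mathcal M_s=s^2\delta$. Give the scalar variable weight two and $y$ weight one. The *order* of a holomorphic function $\Delta$ at $p_0\in\partial\mathcal S$ is the least weight in the Taylor series of $\Delta\circ\mathcal L_{p_0}$ at zero. At interior points we define the order to be zero.

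An *analytic family* at $(t_*,p_*)\in\mathbb R^n\times\overline{\mathcal S}$ has the form $\Delta_t(\zeta,y)=\widehat\Delta(t,\zeta,Cy)$, with $\widehat\Delta$ holomorphic near $(t_*,\zeta_*,Cy_*)$ in $\mathbb C^n\times\mathbb C\times E$.

**Proposition 7 (Local bound).** *Let $\Delta_t$ be an analytic family, defined on $U_\eta(p_*)$ for $t$ near $t_*$. Suppose $\Delta_{t_*}\not\equiv0$ has order $m$ at $p_*$. There are constants $K,M$, a neighborhood $T$ of $t_*$, a weak neighborhood $W\subset U_\eta(p_*)$ of $p_*$ in $\overline{\mathcal S}$, and for each $t\in T$ a rule of length at most $M$, with the following property. If $F:\mathcal S\cap U_\eta(p_*)\to Y$ is controlled by $\Delta_t$ on $U_\eta(p_*)$, then*
$$\frac1{l!}|\partial_{(0,w)}^lF(p)|\le K\delta(p)^{-m/2}\left(\frac{K\|Cw\|^2}{\delta(p)}\right)^{l/2}\tag{4}$$
*for $p\in W\cap\mathcal S$, $(0,w)\in N(p)$ and $l\ge0$.*

**Proof.** We induct on $m$, simultaneously for all $H,E,C$ and $n$.

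We may append finitely many bounded functionals to $C$, provided the rule measures them. This only shrinks $U_\eta$, and it leaves $\|Cw\|$ unchanged on $N(p)$. If $p_*\in\partial\mathcal S$, we append $\langle\cdot,y_*\rangle$ and compose with $\mathcal L_{p_*}$. We may then assume $p_*=0$, and we denote the weight-$m$ part of $\Delta_{t_*}$ by $\Delta^{(m)}$.

The proof has five parts. Part 1 treats removable singularities. Parts 2 and 3 construct the center and the rescaled family. Part 4 shows that the order drops, and Part 5 assembles the rule.

**Part 1.** Suppose $p_*$ is interior. Choose a small disc in $\mathcal S\cap U_\eta(p_*)$, centered at $p_0=p_*$, whose boundary avoids the zeros of $\Delta_{t_*}$.

Alternatively, suppose $p_*=0$ and $\Delta^{(m)}$ does not involve $\zeta$. Choose a unit vector $e$ with $\Delta^{(m)}(e)\ne0$. For $0\le\zeta\le2s^2$ and $|\lambda|=1$,
$$|\Delta_{t_*}(\zeta,s\lambda e)|=s^m|\Delta^{(m)}(e)|+O(s^{m+1})>0$$
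when $s$ is small. Take the disc $\{(2s^2,s\lambda e):|\lambda|\le1\}\subset\mathcal S$, with center $p_0=(2s^2,0)$.

In both cases the boundary circle avoids the zeros as its center moves from $p_0$ to $p_*$. By compactness, $|\Delta_t|\ge c$ on the translated circles with centers in $[p_0,p_*]+U_{\eta'}(0)$, for some $\eta'>0$ and all $t$ near $t_*$. Lemma 4 extends $F$ to this convex set, with bound $1/c$. Cauchy's inequality gives
$$|\partial^l_{(0,w)}F|/l!\le K(2\|Cw\|/\eta')^l\qquad\text{on }\mathcal S\cap U_{\eta'/2}(p_*).$$
Since $\delta$ is bounded there, (4) follows. This covers, in particular, $m\le1$.

**Part 2.** Now let $p_*=0$ and $\Delta^{(m)}=\sum_j\zeta^jb_j(y)$, with $b_j(e)\ne0$ for some $j\ge1$ and $e\in H$. Put $\mathcal D=\partial_\zeta^{j-1}\partial_e^{m-2j}$. Then
$$\mathcal D\Delta^{(m)}=\kappa(\zeta-\varphi(y)),\qquad\kappa\ne0,$$
where $\varphi$ is a quadratic form with $|\varphi(y)|\le K\|Cy\|^2$. Since $C$ is compact, there is a finite-dimensional subspace $V\ni e$ such that
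$$|\varphi(y)|\le\tfrac12|y|^2\qquad(y\in V^\perp).\tag{5}$$
Append $\Pi_V$ to $C$, and replace $E$ by the closure of the range of $C$.

Regard $\tau=(t,v)$, $v\in V$, as a finite-dimensional real parameter, with $\tau_*=(t_*,0)$. Define
$$\Gamma_\tau=\partial_\zeta^{j-1}\big(\partial_e+2\langle e,v\rangle\partial_\zeta\big)^{m-2j}\Delta_t .$$
The lowest-weight part of $\Gamma_{\tau_*}$ is $\kappa(\zeta-\varphi)$. By the implicit function theorem, $\Gamma_\tau$ is the product of $\zeta-\mu_\tau(y)$ and an analytic factor equal to $\kappa$ at the base point. Here $\mu_\tau(y)$ is analytic in $(\tau,Cy)$, holomorphic in $Cy$, and $\mu_{\tau_*}=\varphi+O(|y|^3)$.

By (5), the Hessian of $|y|^2-\operatorname{Re}\mu_{\tau_*}(y)$ at zero is coercive on $V^\perp$. The real-analytic implicit function theorem gives a critical point $y_\tau$ of $|y|^2-\operatorname{Re}\mu_\tau(y)$ on $v+V^\perp$. It is analytic in $\tau$, vanishes at $\tau_*$, and satisfies
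$$2\langle w,y_\tau\rangle=D\mu_\tau(y_\tau)w\qquad(w\in V^\perp).\tag{6}$$
Consequently
$$\langle y,y_\tau\rangle=\langle\Pi_Vy,v\rangle+\tfrac12D\mu_\tau(y_\tau)(y-\Pi_Vy)=\ell_\tau(Cy),\tag{7}$$
with $\ell_\tau\in E'$ analytic in $\tau$. Our center is the boundary point
$$p_\tau=\big(|y_\tau|^2+i\operatorname{Im}\mu_\tau(y_\tau),\ y_\tau\big).$$

**Part 3.** By (7), $\Delta_t\circ\mathcal L_{p_\tau}$ is an analytic family in $\tau$. Expand it by weight:
$$\Delta_t\circ\mathcal L_{p_\tau}(\xi,y)=\sum_{l\ge0}\Phi_l(\tau)(\xi,Cy).$$
Each $\Phi_l$ is analytic with values in the Banach space of continuous weight-$l$ polynomials on $\mathbb C\times E$. On a fixed complex neighborhood of $\tau_*$ we have $\|\Phi_l\|\le K^{l+1}$. Since $C$ has dense range, $\Phi_l(\tau_*)=0$ for $l<m$. For these $l$, write $\Phi_l=\sum_ig_{li}G_{li}$ by Lemma 5.

Introduce parameters $t'=(\tau,s,\gamma)$, counting each complex $\gamma_{li}$ as two real parameters, and set
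$$\Delta'_{t'}(\xi,y)=\Big[\sum_{l<m}\sum_i\gamma_{li}G_{li}(\tau)+\sum_{l\ge m}s^{l-m}\Phi_l(\tau)\Big](\xi,Cy).$$
This is an analytic family on any bounded set of $(\xi,Cy)$, for $t'$ near any point $(\tau_*,0,\gamma_*)$.

Given $t$ near $t_*$ and $p=(\zeta,y)\in\mathcal S$ near zero, choose
$$\tau=(t,\Pi_Vy),\qquad(\xi,y-y_\tau)=\mathcal L_{p_\tau}^{-1}p,$$
$$s=\max\Big(|\xi|^{1/2},\ \max_{l<m}\|\Phi_l(\tau)\|^{1/(m-l)}\Big),\qquad \gamma_{li}=\frac{g_{li}(\tau)}{s^{m-l}},\tag{8}$$
and let $p'=(\xi',y')=\mathcal M_s^{-1}\mathcal L_{p_\tau}^{-1}p$.

We have $s^2\ge\delta(p)>0$, and $s\to0$ as $(t,p)\to(t_*,0)$. The $\gamma_{li}$ are bounded by Lemma 5. Moreover $y'\in V^\perp$ and $|y'|^2<\operatorname{Re}\xi'\le|\xi'|\le1$. With these choices,
$$\Delta'_{t'}=s^{-m}\Delta_t\circ\mathcal L_{p_\tau}\circ\mathcal M_s.\tag{9}$$

**Part 4.** Let $(t'_*,p'_*)$, with $p_*'=(\xi_*,y_*)$, be a limit of a sequence of pairs $(t',p')$ as $(t,p)\to(t_*,0)$. The limit in $p'$ is weak, so $p_*'\in\overline{\mathcal S}$ and $y_*\in V^\perp$. Then
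$$\Delta'_*:=\Delta'_{t'_*}=\Delta^{(m)}+\sum_{l<m}\Phi'_l ,$$
where $\Phi_l'=\lim s^{l-m}\Phi_l(\tau)$ in norm. By (8),
$$|\xi_*|=1\quad\text{or}\quad\Phi'_l\ne0\text{ for some }l<m.\tag{10}$$

We claim that $\Delta'_*$ has order less than $m$ at $p'_*$. This is clear if $p'_*$ is interior. Otherwise the order is at most $m$, because composition with $\mathcal L_{p'_*}$ preserves the part of highest weight. Suppose it equals $m$.

Since $\langle e,y_\tau\rangle=\langle e,v\rangle$, equation (9) gives
$$\mathcal D\Delta'_{t'}=s^{-2}\,\Gamma_\tau\circ\mathcal L_{p_\tau}\circ\mathcal M_s .$$
Fix $\xi\in\mathbb C$ and $y\in V^\perp$. By (6), the value of $\zeta-\mu_\tau$ at $\mathcal L_{p_\tau}(s^2\xi,sy)$ is
$$\big(|y_\tau|^2-\operatorname{Re}\mu_\tau(y_\tau)\big)+s^2\big(\xi-\varphi(y)+o(1)\big).$$
The first term is real. Passing to the limit, we obtain
$$\mathcal D\Delta'_*(\xi,y)=\kappa(\chi+\xi-\varphi(y))\quad\text{on }\mathbb C\times V^\perp,\qquad\chi\in\mathbb R .$$

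As $\langle e,y_*\rangle=0$, the operator $\mathcal D$ commutes with composition by $\mathcal L_{p'_*}$. Hence $(\mathcal D\Delta'_*)\circ\mathcal L_{p'_*}$ has no terms of weight zero or one. That is,
$$\chi+\xi_*=\varphi(y_*),\qquad 2\langle w,y_*\rangle=D\varphi(y_*)w\quad(w\in V^\perp).$$
Taking $w=y_*$ gives $|y_*|^2=\varphi(y_*)$, so $y_*=0$ by (5). Then $\xi_*=-\chi$ is real, while $\operatorname{Re}\xi_*=|y_*|^2=0$. Thus $p'_*=0$. Order $m$ at zero now forces every $\Phi_l'$ to vanish, by density of the range of $C$. This contradicts (10).

**Part 5.** The pairs $(t',p')$ lie in a bounded set, on which the weak topology is metrizable, and their limits form a compact set. Apply the induction hypothesis at each limit, with $\eta=1$, and select finitely many of the resulting neighborhoods $T_i'\times W_i'$ that cover all limits. When $t-t_*$ and $\zeta$ are small enough, $(t',p')$ lies in one of them. Smallness of $\zeta$ defines a weak neighborhood of zero in $\overline{\mathcal S}$.

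The rule first measures $\zeta$ and $\Pi_Vy$, and then $\langle y,y_\tau\rangle$. These values determine $\tau,\xi,s$ and $t'$, so $p'$ is now a known affine function of $p$. For each $i$ with $t'\in T_i'$, the rule then runs the corresponding rule on $p'$. Its total length is bounded.

By (7), $\mathcal L_{p_\tau}\circ\mathcal M_s$ maps each selected $U_1(p'_*)$ into $U_\eta(0)$ when $(t,p)$ is near $(t_*,0)$. By (9), the function $F'=s^mF\circ\mathcal L_{p_\tau}\circ\mathcal M_s$ is controlled there by $\Delta'_{t'}$.

Let $(0,w)\in N(p)$. Then $\langle w,y_\tau\rangle=0$, so moving $p$ by $(0,w)$ moves $p'$ by $(0,w/s)$. The latter vector lies in the kernels of the rules run on $p'$. Since $\delta(p')=\delta(p)/s^2\le1$, the induction hypothesis gives
$$\frac1{l!}|\partial^l_{(0,w)}F(p)|\le Ks^{-m}\Big(\frac{\delta(p)}{s^2}\Big)^{-m/2}\left(\frac{K\|Cw\|^2/s^2}{\delta(p)/s^2}\right)^{l/2}.$$
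This is (4). ∎

### 4.2 From the local model to the ball

**Proof of Theorem 6.** Given $x_*\in\overline B$, write $x_*=|x_*|v$ with $|v|=1$, and take $H=v^\perp$. The Cayley map
$$x=\frac{(1-\zeta)v+2y}{1+\zeta},\qquad 1-|x|^2=\frac{4\,\delta(\zeta,y)}{|1+\zeta|^2},$$
identifies $\mathcal S$ with $B$ and is a weak homeomorphism of the closures near $x_*$. Since $Cx$ is holomorphic in $(\zeta,Cy)$, Assumption B lets us apply Proposition 7 without parameters.

Once $\langle x,v\rangle$ has been measured, $\zeta$ is known and $y$ is an affine function of $x$. We thus obtain a rule for which (3) holds in a weak neighborhood of $x_*$. Cover the weakly compact ball $\overline B$ by finitely many such neighborhoods, and run their rules in succession. ∎

## 5 Error bounds

We first convert (3) into a rank bound by peeling off the measured directions. A lower bound on the size of the derivatives then gives the main theorem. We finish with the nondegenerate case and with examples that limit possible improvements.

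### 5.1 Peeling off one direction

Take $K_0$ and $b$ from Theorem 6, and take $d$ from Lemma 2 for this $K_0$. Add measurements of the first $d$ coordinates, so that $N(x)\subset X_d^\perp$. By Gram–Schmidt and padding, we may assume that the rule always measures inner products with exactly $M$ orthonormal vectors. These changes can only shrink $N(x)$.

Let $\mathcal G_M$ be the class of holomorphic maps $g$, defined on the unit ball of a closed subspace of $X$, that satisfy (3) with $K=1$ for such a rule on that subspace. Write $g_k$ for the degree-$k$ Taylor term of $g$.

**Lemma 8 (Peeling).** *Under Assumption A, for each $M$ there is an increasing polynomial $\pi_M$ with the following property. For $g\in\mathcal G_M$, $k\ge0$ and $0<\epsilon\le1$, we have $\|g_k\|_{\rm HS}\le\pi_M(k)$, and there is a homogeneous $\widetilde g_k$ of degree $k$ with*
$$\|g_k-\widetilde g_k\|_{\rm HS}\le\pi_M(k)\,\epsilon,\qquad \operatorname{rk}\widetilde g_k\le\pi_M(k)\,\epsilon^{-\sigma}\log^M(e/\epsilon).$$

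**Proof.** If $M=0$, the subspace lies in $X_d^\perp$, and (3) at $x=0$ gives
$$|g_k(w)|^2\le(K_0\|Cw\|^2)^k\le k!\,e^{K_0\|Cw\|^2}.$$
Lemmas 2 and 3 apply.

Let $M\ge1$, let $v$ be the first measured vector, and write $x=zv+y$ with $y\perp v$. For $|z|<1$, define
$$g^z(y)=(1-|z|^2)^b\,g\big(zv+\sqrt{1-|z|^2}\,y\big).$$
At the argument of $g$ we have $1-|x|^2=(1-|z|^2)(1-|y|^2)$. Substitution in (3) shows that $g^z\in\mathcal G_{M-1}$.

The part of $g(zv+y)$ of degree $j$ in $y$ is
$$G_j(z)=(1-|z|^2)^{-b-j/2}(g^z)_j .$$
Its coefficients are holomorphic in $z$, and its Hilbert–Schmidt norm is locally bounded. It therefore has a norm-convergent expansion $\sum_lG_{j,l}z^l$, and $g_k=\sum_{j+l=k}z^lG_{j,l}$.

Fix $j+l=k$, and set
$$t^2=\frac{l+1}{k+2},\qquad t_1^2=\frac{l+3/2}{k+2},\qquad n=\lceil(4k+6)\log(e/\epsilon)\rceil .$$
Then $n>l$ and $(t/t_1)^n\le\epsilon/e$. Also $(1-t_1^2)^{-j/2}\le2(1-t^2)^{-j/2}$. On both circles $|z|=t$ and $|z|=t_1$, the induction hypothesis therefore gives
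$$\|G_j(z)\|_{\rm HS}\le S:=K\pi_{M-1}(k)(k+2)^b(1-t^2)^{-j/2}.$$
It also gives approximants of $G_j(z)$ with error at most $S\epsilon$.

The trapezoidal rule on the smaller circle yields
$$\frac1n\sum_{z^n=t^n}z^{-l}G_j(z)=G_{j,l}+\sum_{i\ge1}G_{j,l+in}\,t^{in}.$$
By Cauchy's inequality on the larger circle, the last sum has norm at most $St^{-l}\epsilon$. Replacing the $n$ values $G_j(z)$ by their approximants produces $\widetilde G_{j,l}$ with error at most $2St^{-l}\epsilon$.

The elementary bound $\binom kj(j/k)^j(l/k)^l\ge1/(k+1)$ implies
$$\tbinom kj^{-1/2}\,t^{-l}(1-t^2)^{-j/2}\le e\sqrt{k+1}.$$
Thus the binomial factor in (2) cancels both exponential factors. The polynomial $\widetilde g_k=\sum_{j+l=k}z^l\widetilde G_{j,l}$ has error at most $K(k+2)^{b+3/2}\pi_{M-1}(k)\epsilon$. Its rank is at most $(k+1)^2n$ times the largest rank of an approximant used. The same calculation with $\|G_{j,l}\|_{\rm HS}\le St^{-l}$ bounds $\|g_k\|_{\rm HS}$. ∎

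### 5.2 Main theorem

**Lemma 9 (Size of the derivatives).** *Let $C$ be compact, let $\rho=1$, and let Assumption B hold. There are $L,D$ and $c>0$ such that any $L$ consecutive positive integers include a $k$ with $\|P_k\|_{\rm HS}\ge ck^{-D}$.*

The proof is in Appendix A. It finds a ray on which some derivative of $f$ has an algebraic singularity, and applies coefficient asymptotics in one variable.

**Theorem 10 (Polynomial rank growth).** *Let $\rho<\infty$, let Assumptions A and B hold, and let $0<a<\alpha$. There are constants $K,D,L$, depending on $f$, $C$ and $a$, such that the following hold.*

1. *For all $k,r\ge1$ there is a real Tucker tensor train $T$, symmetric in its inputs and with all ranks at most $r$, such that*
$$\|D^kf(0)-T\|_{\rm HS}\le K\,k^D\,r^{-a}\;k!\,\rho^{-k}.$$
2. *Any $L$ consecutive orders include a $k$ for which $D^kf(0)\neq0$ and, for every $r$,*
$$\|D^kf(0)-T\|_{\rm HS}\le K\,k^D\,r^{-a}\,\|D^kf(0)\|_{\rm HS}.$$

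**Proof.** A constant multiple of $f$ belongs to $\mathcal G_M$. Since $\sigma<1/a$, the logarithm in Lemma 8 can be absorbed. After taking real parts, there is a polynomial $\pi$ such that $\|P_k\|_{\rm HS}\le\pi(k)$ and rank $\pi(k)\epsilon^{-1/a}$ gives error $\pi(k)\epsilon$.

If $r\ge\pi(k)$, take $\epsilon=(\pi(k)/r)^a$. Otherwise take the zero tensor. In both cases the error for $P_k$ is at most $\pi(k)^{1+a}r^{-a}$. This proves the first statement. The second follows from Lemma 9 after increasing $K$ and $D$. ∎

**Corollary 11 (T4S up to the radius of convergence).** *Under the hypotheses of Theorem 10, there is $D'$ such that for $0<\eta,\epsilon<\frac12$ some T4S model of order $O(\eta^{-1}\log\frac1{\eta\epsilon})$ and ranks $O(\eta^{-D'}\epsilon^{-1/a})$ approximates $f$ within $\epsilon$ on $B_{(1-\eta)\rho}$.*

**Proof.** The compression errors sum to at most $Kr^{-a}\sum_kk^D(1-\eta)^k\le Kr^{-a}\eta^{-D-1}$. Truncation at order $k_0$ adds at most $\sum_{k>k_0}\pi(k)(1-\eta)^k$. ∎

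### 5.3 Nondegenerate singularities

Call $x_*\in\overline B_\rho$ *regular* if $f$ extends from $B_\rho\cap U_\eta(x_*)$ to a bounded holomorphic map on $U_\eta(x_*)$, for some $\eta$. Under Assumption B, interior points are regular, by the argument in Part 1 of Proposition 7.

**Assumption C (Nondegenerate poles or folds).** Only finitely many points of $\overline B_\rho$ are not regular. For each such $x_*$, on some $B_\rho\cap U_\eta(x_*)$ we have
$$f(x)=G_0(Cx)+G_1(Cx)\,\widehat\Delta(Cx)^{\gamma},\qquad\gamma\in\{-1,\tfrac12\}.$$
Here $G_0,G_1,\widehat\Delta$ are holomorphic near $Cx_*$, and $G_1(Cx_*)\ne0$. The function $\widehat\Delta\circ C$ vanishes at $x_*$ with nonzero derivative. On its zero set, $|x|^2$ has a local minimum at $x_*$ with coercive Hessian.

Set $\mu_k=1$ if some $\gamma$ equals $-1$, and $\mu_k=k^{-3/2}$ otherwise.

Assumption C holds, for example, for linear Fredholm equations with one sufficiently dominant mode. Let $C=\langle\cdot,e_1\rangle\theta_1+tC'$ with $C'e_1=0$. Suppose the nearest values of $z$ at which $A(z\theta_1)$ is singular are simple zeros of the local determinant and are poles of $q(z\theta_1)$. For small $t$, the nearby singular set consists of finitely many graphs $x_1=\phi(tC'y)$, $y\perp e_1$. On each graph $|x|^2$ is strongly convex in $y$, so it has a single nondegenerate minimum.

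**Theorem 12 (Ranks independent of the order).** *Let $\rho<\infty$, let Assumptions A, B and C hold, and let $0<a<\alpha$. For all $k,r\ge1$ there is a real, input-symmetric Tucker tensor train $T$ with ranks at most $r$ and*
$$\|D^kf(0)-T\|_{\rm HS}\le K\,r^{-a}\,\mu_k\,k!\,\rho^{-k}.$$
*Moreover, there is $L$ such that any $L$ consecutive orders include one with $\|D^kf(0)\|_{\rm HS}\ge c\,\mu_kk!\rho^{-k}$. At these orders the relative error is $O(r^{-a})$, uniformly in $k$.*

**Proof.** We bound $P_k$ pointwise, split it into one piece for each singular line, and truncate the pieces. Let $v_1,\dots,v_n$ be unit vectors spanning the distinct complex lines through the nonregular points. There is at least one, since otherwise compactness of $C\overline B$ would give $\rho>1$.

**Part 1.** Fix $v=v_i$ and a nonregular point $z_*v$. By the minimum condition, the zero set of $\widehat\Delta\circ C$ has tangent space $v^\perp$ there. For $y\perp v$ with $\|Cy\|$ small, the nearby zero on the line $z\mapsto z(v+y)$ is therefore $z=z_*e^{-\zeta_*(y)}$, where
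$$\zeta_*(y)=\varphi_*(y)+O(\|Cy\|^3)$$
and $\varphi_*$ is a bounded quadratic form in $Cy$. On this zero set, $|x|^2=e^{-2\operatorname{Re}\zeta_*}(1+|y|^2)$. Coercivity gives $2|\varphi_*(y)|\le\vartheta_0|y|^2$ with $\vartheta_0<1$.

The local representations continue $z\mapsto f(z(v+y))$ to a fixed disc of radius greater than one, cut radially outward from the points $z_*e^{-\zeta_*(y)}$. They agree on overlaps by the identity theorem in $(z,y)$, and their holomorphic factors are bounded uniformly in $y$.

Move Cauchy's contour to the outer circle and the cuts. A pole contributes $O(e^{k\operatorname{Re}\zeta_*})$. A square root contributes this amount times $\int_0^1u^{1/2}(1+u)^{-k-1}du=O(k^{-3/2})$. The outer circle contributes an exponentially smaller term. Hence, for $\|Cy\|$ small,
$$|P_k(v+y)|\le K\mu_k\max_*e^{k\operatorname{Re}\zeta_*(y)}.\tag{11}$$

At $y=0$ the same integrals give $P_k(v)=\mu_k(\sum_*c_*z_*^{-k}+o(1))$. On a line containing a singularity with the smallest $\gamma$, the vectors $c_*$ are not all zero. The $z_*$ are distinct and have modulus one, so invertibility of their Vandermonde matrix proves the asserted lower bound.

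**Part 2.** Let $V$ be a finite-dimensional space containing every $v_i$. Write $x=z_iv_i+y_i+w$, with $y_i\in V\ominus\mathbb Cv_i$ and $w\perp V$. Define
$$h_i=\vartheta|y_i|^2+K_1\|Cw\|^2,\qquad m_i=(|z_i|^2+h_i)^{k/2}.$$
We claim there are $\vartheta<1$, $K_1$ and $\eta>0$, independent of $V$, such that
$$|P_k|\le K\mu_km_i\ \text{ if }h_i\le\eta|z_i|^2,\qquad |P_k|\le K\mu_k\max_im_i\ \text{ everywhere}.\tag{12}$$

For $z_i=1$ and $|y_i|,\|Cw\|\le\eta_1$, we have
$$2\operatorname{Re}\zeta_*\le\vartheta_0|y_i|^2+K|y_i|\|Cw\|+K\|Cw\|^2+K(|y_i|+\|Cw\|)^3\le\log(1+h_i),$$
provided $\vartheta>\vartheta_0$, $K_1$ is large and $\eta_1$ is small. With (11) and homogeneity, this gives $|P_k|\le K\mu_km_i$ on the cone $|y_i|,\|Cw\|\le\eta_1|z_i|$. The bound persists if $\vartheta$ or $K_1$ is increased, and it implies the first part of (12).

For the second part, normalize $|\Pi_Vx|=1$. The set
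$$\{x'\in\overline B:\ |\langle x',v_i\rangle|^2\le(1+\eta_1^2)^{-1}\text{ for all }i\}$$
is convex, balanced and weakly compact, and consists of regular points. Thus $f$ extends boundedly to a parameter-norm neighborhood of it. For a small fixed $\eta_2$, if $\|Cw\|\le\eta_2$ and $x$ lies in none of the cones, then $\Pi_Vx$ belongs to this set. Cauchy's inequality gives $|P_k(x)|\le Ke^{-ck}$. Since $m_i\ge\vartheta^{k/2}$, this suffices when $\vartheta$ is close to one.

If $\|Cw\|>\eta_2$, regularity at zero gives $|P_k(x)|\le(K\|Cx\|)^k\le(K'\|Cw\|)^k$, which suffices when $K_1$ is large. Points with $\Pi_Vx=0$ follow by continuity.

**Part 3.** Take $k$ large and $J=\lceil\sqrt k\rceil$. Let $P_{k,i}$ be the part of $P_k$ of degree at most $J$ in $(y_i,w)$, and put $u_i=h_i/|z_i|^2$. By (12) and Cauchy's inequality, the term of degree $j$ is bounded by
$$K\mu_k|z_i|^k(1+t^2u_i)^{k/2}t^{-j}\qquad\text{whenever }t^2u_i\le\eta.\tag{13}$$
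For $j\le J$, the function $(1+u)^k/u^j$ increases on $u\ge\eta$. Choosing $t^2=\min(1,\eta/u_i)$ therefore gives $|P_{k,i}|\le KJ\mu_km_i$ everywhere.

Set $\kappa=\vartheta^{-1/3}$ and $\overline m_i=(|z_i|^2+\kappa h_i)^{k/2}$. There are two cases for each $i$.

- If $u_i\le J/(4k)$, then (13) with $t=2$ gives $|P_k-P_{k,i}|\le K\mu_k(\sqrt e/2)^J|z_i|^k$.
- If $u_i>J/(4k)$, then $m_i\le e^{-cJ}\,\overline m_i$.

Since the lines are distinct, the first case holds for at most one $i$ at a given point. Together with (12), these estimates give
$$|P_{k,i}|\le K\mu_k\overline m_i,\qquad\Big|P_k-\sum_iP_{k,i}\Big|\le K\mu_ke^{-c\sqrt k}\sum_i\overline m_i.\tag{14}$$

**Part 4.** Choose $V\supset X_d$, with $d$ supplied by Lemma 2 for the constant $\kappa K_1$. For fixed $h\ge0$,
$$\mathbb E(|Z_0|^2+h)^k=k!\sum_{j\le k}\frac{h^j}{j!}\le k!\,e^h.$$
Give the coordinates of $y_i$ the weight $\sqrt\kappa$, and give those of $w$ the weights of Lemma 2. Since $\kappa^2\vartheta<1$ and $V$ is finite-dimensional, the Gaussian expectation of $\overline m_i^{\,2}$ is at most $Kk!$, with or without these weights.

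Apply Lemma 3 to each $P_{k,i}$, with $x_0=z_i$, and apply (1) to the remainder in (14). For every $r\ge1$, rank $r$ then gives error at most $K\mu_k(r^{-a}+e^{-c\sqrt k})$.

This proves the theorem unless $k$ is bounded or $r^a>e^{c\sqrt k}$. In those cases use Theorem 10 with an exponent strictly between $a$ and $\alpha$. The extra power of $r$ absorbs $k^D/\mu_k$. ∎

### 5.4 Lower bounds

**Proposition 13 (Necessary rank growth).** *Let $E=X=\ell^2$, $Y=\mathbb R$ and $Ce_i=i^{-\alpha-1/2}e_i$. Consider tensor train approximations of $D^kf(0)$, symmetric or not, with relative Hilbert–Schmidt error at most $\frac12$.*

1. *There is a map $q$, analytic near zero and with $\rho<\infty$, that requires rank at least $2^{k-1}$ for every $k\ge2$.*
2. *For $n\ge2$, the map $f=(1-x_1^2-\dots-x_n^2)^{-1}$ satisfies Assumption B and requires rank at least $c_nk^{(n-1)/2}$ for even $k$.*

**Proof.** For the first statement, take
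$$P_k(x)=x_1^{k-2}\sum_{2^k<i\le2^{k+1}}x_i^2 .$$
As a polynomial in $\theta=Cx$, this has norm at most $K^k$, so $q$ is analytic near zero. Also $\rho=1$.

Split the inputs after position $j=\lfloor k/2\rfloor$. Consider the block of the unfolding in which each side has exactly one index different from $1$. It has $2^k$ equal nonzero singular values and carries the fraction $j(k-j)/\binom k2\ge\frac12$ of the squared norm. Rank $r$ thus leaves relative squared error at least $\frac12(1-r2^{-k})$.

For the second statement, Proposition 1 gives Assumption B. By rotation invariance, $D^kf(0)$ is a nonzero multiple of $\int v^{\otimes k}dv$, with the uniform probability measure on the real sphere $S^{n-1}$. The squared norm of this integral is $\int v_1^k\,dv\asymp k^{-(n-1)/2}$.

Its middle unfolding has the same nonzero eigenvalues as the kernel $\langle v,v'\rangle^{k/2}$. By Schur's test, these are at most $\int|v_1|^{k/2}dv\asymp k^{-(n-1)/2}$. Capturing three quarters of the squared norm requires $r\ge c_nk^{(n-1)/2}$. ∎

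The first example also shows why Theorem 10 cannot give relative accuracy at every order. Add the odd part of $q(t\theta)$, for small $t$, to $(1-\theta_1^2)^{-1}$. Assumption B holds for the sum. Its odd derivatives are exponentially small on the scale $k!\rho^{-k}$, but need exponential rank relative to their own size.

## 6 Poisson PDE

We apply the theory to the model in Section 8.2.1 of Alger et al. (2026). On $\Omega=[0,1]^2$, the state solves
$$-\nabla\cdot(e^\theta\nabla u)=s,$$
with homogeneous Neumann data on the top side and homogeneous Dirichlet data elsewhere. The source $s$ is an isotropic Gaussian centered in the square. The output is the trace of $u$ in $Y=L^2(\Gamma_{\rm top})$. We take $X=L^2(\Omega)$, let $E$ be the continuous functions on $\Omega$, and let $C=(c_0-c_1\nabla^2)^{-1}$ with Neumann conditions and $c_0,c_1>0$.

**Corollary 14 (Lognormal Poisson problem).** *For this map, $\rho<\infty$, and both conclusions of Theorem 10 hold for every $0<a<\frac12$.*

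**Proof.** *Assumption A.* The eigenfunctions of $C$ are uniformly bounded products of cosines, and its eigenvalues are of order $1/i$. A Gaussian sum over $n<i\le n'\le2n$ has pointwise variance $O(1/n)$ and trigonometric degree $O(\sqrt n)$. By Bernstein's inequality, its supremum is comparable to its maximum on a grid of $O(n)$ points. Its root mean square norm is thus $O(\sqrt{\log(2n)/n})$. Summing dyadic blocks gives every $\alpha<\frac12$.

*Assumption B.* The weak operator $A(\theta)$ is entire in $\theta$. Write any complex $\theta\in E$ as $\theta_1+\theta_2$, with $\theta_1$ smooth and $\|\theta_2\|<1$. For test functions $\psi$,
$$\big(A(\theta)u\big)(e^{-\theta_1}\psi)=\int e^{\theta_2}\nabla u\cdot\nabla\psi-\int e^{\theta_2}\psi\,\nabla u\cdot\nabla\theta_1 .$$
The first form is coercive because $\operatorname{Re}e^{\theta_2}\ge e^{-1}\cos1$, and the second is compact. Thus $A(\theta)$ is Fredholm for every $\theta$, and Proposition 1 applies.

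*Finite radius.* Let $(\xi_1,\xi_2)$ be the spatial coordinates. For $\theta=t\xi_1$, the substitution $u=e^{-t\xi_1/2}w$ gives
$$(-\nabla^2+t^2/4)\,w=e^{-t\xi_1/2}s$$
with unchanged boundary conditions. The first eigenvalue of $-\nabla^2$ is $\lambda=5\pi^2/4$. It is simple, and its eigenfunction $\sin(\pi\xi_1)\sin(\pi\xi_2/2)$ has nonzero trace on the top side.

The residue of $q(t\xi_1)$ at $t=2i\sqrt\lambda$ is therefore a nonzero vector times
$$\int_0^{1/2}\cos(\sqrt\lambda\,\tau)\,h(\tau)\,d\tau,\qquad h(\tau)=\cos(\pi\tau)\,s(\tfrac12+\tau,\tfrac12).$$
The function $h$ decreases to zero, and $\sqrt\lambda/2<\pi$. Integration by parts shows that this integral is positive.

Hence $\oint q(t\xi_1)\,dt\ne0$ on a small circle where $A(t\xi_1)$ is invertible. The range of $C$ is dense in $E$, so $\oint q(tCx)\,dt\ne0$ for some $x$. If $\rho$ were infinite, the meromorphic function $q(tCx)$ would equal the entire function $f(tx)$, a contradiction. ∎

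## 7 Conclusion

Under algebraic covariance decay, analytic maps can require ranks exponential in the derivative order. For maps with a finite radius of convergence, algebraic singularities reduce this to polynomial growth, and finitely many nondegenerate poles or folds reduce it to a constant. These bounds hold at every order on the natural scale of the Taylor coefficients, and in the relative sense on a set of orders with bounded gaps.

The results have three limitations. First, the constants come from compactness arguments, so the theorems do not predict ranks at a particular small order. Second, we prove that accurate tensor trains exist, and do not analyze fitting them from probes. Third, we have not verified Assumption C for the Matérn example of Section 6. In the nondegenerate case, the proof builds its approximation spaces around the nearest singular directions. Computing those directions and using them to initialize a T4S fit is a natural next step.

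## Appendix A Additional proofs

**Proof of Proposition 1.** In both cases the Fredholm index is zero, by connectedness and invertibility at the expansion point.

In the linear case, a Schur complement near $Cx_*$ gives $A^{-1}=G/\widehat\Delta$. Here $G$ is holomorphic, and $\widehat\Delta$ is a finite determinant that vanishes exactly where $A$ is not invertible. The analytic Fredholm theorem along the segment from $0$ to $x_*$ shows that $\widehat\Delta\circ C\not\equiv0$. Thus $\widehat\Delta q$ is locally bounded and holomorphic. Rescaling $\widehat\Delta$ gives Assumption B with one branch.

In the nonlinear case, the closures of $\{u(Cx):x\in B_\rho\cap U_\eta(x_*)\}$ are nested, compact and connected. Their intersection over $\eta>0$ is connected and consists of isolated zeros of $R(Cx_*,\cdot)$. It is therefore one point $u_*$, and the sets shrink to $u_*$.

Lyapunov–Schmidt reduction expresses the nearby solutions as $u=\widehat u(\theta,\xi)$, subject to a square holomorphic system $\Psi(\theta,\xi)=0$ with $\xi\in\mathbb C^p$. At $\theta=Cx_*$, the zero $\xi=0$ is isolated. For nearby $\theta$, the number of zeros in a small polydisc is constant when counted with multiplicity. The power sums $s_{i,j}(\theta)$ of their $i$th coordinates are holomorphic in $\theta$, by the local residue formula (Griffiths and Harris, 1978, Chapter 5).

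Let $n_i$ be the largest number of distinct $i$th coordinates occurring for $\theta\in CU_\eta(x_*)$. Set
$$\widehat\Delta=\prod_i\det(s_{i,j+l})_{0\le j,l<n_i}.$$
On $CU_\eta(x_*)$, the Vandermonde formula shows that the $i$th factor is nonzero exactly when there are $n_i$ distinct values. Hence $\Delta\not\equiv0$. Off its zero set, no multiple value can split, so the distinct values are locally holomorphic and form a finite covering.

Each $\xi_i$, and therefore $f=Q(Cx,\widehat u(Cx,\xi))$, continues along every path avoiding this zero set, with finitely many uniformly bounded branches. Multiplying $\widehat\Delta$ by a small constant completes the proof. ∎

**Proof of Lemma 5.** Place the base point at zero. Let $I$ be the ideal of scalar germs generated by all $\ell\circ\Phi$, with $\ell$ in the dual space. We may assume $I\ne0$.

Order exponents $\nu$ by $\lambda\cdot\nu$, where the entries of $\lambda$ are positive and rationally independent. By Dickson's lemma, the least exponents of the nonzero elements of $I$ form a finite union $\mathcal N=\bigcup_i(\nu_i+\mathbb N^n)$. Choose $g_i\in I$ with least term $\tau^{\nu_i}$. Membership in $I$ gives $|g_i|\le K\|\Phi\|$ near zero.

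Use the norm $\|\sum c_\nu\tau^\nu\|_\varrho=\sum\|c_\nu\|\varrho^{\lambda\cdot\nu}$. For small $\varrho$, we have $\|\Phi\|_\varrho<\infty$ and $\|g_i-\tau^{\nu_i}\|_\varrho\le\frac12\varrho^{\lambda\cdot\nu_i}$. Partition the monomials of $\Phi$ to write
$$\Phi=\sum_i\tau^{\nu_i}G_i^{(0)}+\Psi^{(0)},$$
where $\Psi^{(0)}$ has no exponent in $\mathcal N$. Replacing each $\tau^{\nu_i}$ by $g_i$ leaves an error of norm at most $\frac12\|\Phi\|_\varrho$.

Iterating on the error gives a convergent decomposition $\Phi=\sum g_iG_i+\Psi$, where $\Psi$ has no exponent in $\mathcal N$. Every $\ell\circ\Psi$ belongs to $I$, and so must vanish. Thus $\Psi=0$. ∎

**Proof of Lemma 9.** A *ray derivative* is a function
$$g(z)=\partial_{y_1}\cdots\partial_{y_l}(\omega\circ f)(zv),\qquad|z|<1,$$
with $|v|=1$, $\omega\in Y'$ and $l\ge0$. We show that every ray derivative is algebraic near the unit circle, and that at least one is singular there.

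**Part 1.** Fix $x_*\in\overline B$, with $\Delta$ and $U=U_\eta(x_*)$ from Assumption B. Let $W\ni x_*$ be a finite-dimensional subspace on which $\Delta\not\equiv0$. The elementary symmetric functions of the branches of $\Delta\cdot(\omega\circ f)$ are single-valued and bounded. By Riemann's extension theorem, they are holomorphic on $W\cap U$.

Hence $\omega\circ f|_W$ is algebraic over the meromorphic germs at $x_*$, and so is each of its derivatives $h$. Write $\sum_ja_jh^j=0$, with holomorphic $a_j$ not all zero.

Suppose $x_*=z_0v$ with $|z_0|=1$, and let $W$ contain $y_1,\dots,y_l$. Expand this equation in coordinates transverse to $v$. Extract the coefficient of a monomial of least degree among those occurring in the $a_j$. The result is a nontrivial polynomial equation for $g(z)=h(zv)$, with coefficients holomorphic near $z_0$. Thus every ray derivative has a convergent Puiseux expansion at each point of the unit circle.

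**Part 2.** Suppose every ray derivative extends holomorphically to $z=1$. If $|x_*|=1$, the ray derivatives with $v=x_*$ define a formal Taylor series for $\omega\circ f|_W$ at $x_*$, and this series satisfies the polynomial equation of Part 1.

A formal root of a nonzero polynomial with convergent coefficients is convergent. Indeed, Artin (1968) provides convergent roots that agree with it to any order, and there are only finitely many roots. So $\omega\circ f|_W$ extends to a neighborhood of $x_*$ in $W$. This also holds when $|x_*|<1$.

Choose $e$ such that $x_*+\lambda e\in U\setminus\{\Delta=0\}$ for $0<|\lambda|\le1$. Then choose $\eta'$ such that $U_{\eta'}(x_*)+\{\lambda e:|\lambda|=1\}$ lies in $U$ and $|\Delta|\ge c$ on it. These choices do not depend on $W$ or $\omega$.

For any $W$ containing $x_*$ and $e$, the extended germ at $x_*$ is a branch of $\omega\circ f$ off the zero set. It therefore continues radially to a neighborhood of the closed disc. Lemma 4 extends it to $W\cap U_{\eta'}(x_*)$, with bound $|\omega|/c$.

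Finitely many of the sets $U_{\eta'/2}(x_*)$ cover $\overline B$. It follows that, for every unit $x$, the function $z\mapsto\omega(f(zx))$ extends to a disc of a fixed radius greater than one, with bound $K|\omega|$. Cauchy's inequality then contradicts $\rho=1$.

**Part 3.** Some ray derivative $g$ is therefore singular on the unit circle. By Part 1, it has finitely many singularities $z_1,\dots,z_n$ there, all of Puiseux type. For such a function, singularity analysis (Flajolet and Sedgewick, 2009, Theorem VI.5) gives
$$[z^j]g=j^{\beta}\Big(\sum_ic_iz_i^{-j}+o(1)\Big),$$
for some real $\beta$ and constants $c_i$ that are not all zero. By the Vandermonde argument, the sum is bounded away from zero for at least one of any $n$ consecutive $j$. Finally,
$$\big|[z^{k-l}]g\big|=|\partial_{y_1}\cdots\partial_{y_l}(\omega\circ P_k)(v)|\le Kk^l\|P_k\|_{\rm HS}.$$
This proves the claim for large orders. Increasing $L$ covers the rest. ∎

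## References

N. Alger, P. Chen, and O. Ghattas. Tensor train construction from tensor actions, with application to compression of large high order derivative tensors. *SIAM J. Sci. Comput.* 42, 2020.

N. Alger, B. Christierson, P. Chen, and O. Ghattas. Tucker tensor train Taylor series. arXiv:2603.21141, 2026.

M. Artin. On the solutions of analytic equations. *Invent. Math.* 5, 1968.

M. Bachmayr and A. Cohen. Kolmogorov widths and low-rank approximations of parametric elliptic PDEs. *Math. Comp.* 86, 2017.

M. Bachmayr, A. Cohen, and G. Migliorati. Sparse polynomial approximation of parametric elliptic PDEs. Part I: affine coefficients. *ESAIM Math. Model. Numer. Anal.* 51, 2017.

A. Cohen, R. DeVore, and C. Schwab. Analytic regularity and polynomial approximation of parametric and stochastic elliptic PDE's. *Anal. Appl.* 9, 2011.

P. Flajolet and R. Sedgewick. *Analytic Combinatorics.* Cambridge University Press, 2009.

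J.-P. Françoise and Y. Yomdin. Bernstein inequalities and applications to analytic geometry and differential equations. *J. Funct. Anal.* 146, 1997.

H. Grauert. Über die Deformation isolierter Singularitäten analytischer Mengen. *Invent. Math.* 15, 1972.

P. Griffiths and J. Harris. *Principles of Algebraic Geometry.* Wiley, 1978.

H. Hironaka. Resolution of singularities of an algebraic variety over a field of characteristic zero. *Ann. of Math.* 79, 1964.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.

L. N. Lipatov. Divergence of the perturbation-theory series and the quasi-classical theory. *Sov. Phys. JETP* 45, 1977.

S. R. Nair and C. Ferrie. Local tensor-train surrogates for quantum learning models. arXiv:2604.25631, 2026.

I. V. Oseledets. Tensor-train decomposition. *SIAM J. Sci. Comput.* 33, 2011.

R. Pemantle and M. C. Wilson. Asymptotics of multivariate sequences I: smooth points of the singular variety. *J. Combin. Theory Ser. A* 97, 2002.

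S. Pinchuk. The scaling method and holomorphic mappings. *Proc. Sympos. Pure Math.* 52, 1991.
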